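\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Coordinatewise parameters enlarge the step size product of the multi-parameterized proximal point algorithm by the factor $\pi^2/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
The multi-parameterized proximal point algorithm of Bai, Guo and Chang has a free parameter $\theta$, which turns out to affect only the initial multiplier. In this paper, each block of a separable problem is given its own $\theta$. The proximal step then becomes a Gauss--Seidel sweep that needs no correction. We find the exact threshold on the product $rs$ of the proximal parameters for convergence under all relaxation factors. For a scalar $\theta$ this threshold is $\|A\|^2$. For every matrix $A$ with columns $a_i$, the least threshold over the coordinatewise parameters that are never worse than a scalar one lies between $(\frac2\pi\|A\|)^2$ and $(\frac2\pi\|A\|+\max_i\|a_i\|)^2$. The upper bound uses, and implies, Weaver's form of the Kadison--Singer theorem. As the columns become short, the optimal bound $4/3$ of the linearized augmented Lagrangian method is raised to $\pi^2/3$. An explicit bound is also obtained for Gaussian sparse recovery.

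\section{Introduction}

This paper is concerned with the separable convex problem
\begin{equation}\label{prob}
\min\Big\{f(x)=\sum_{i=1}^p f_i(x_i)\ \Big|\ Ax=\sum_{i=1}^pA_ix_i=b\Big\},
\end{equation}
where each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is proper, closed and convex, $0\neq A\in\R^{m\times n}$ and $b\in\R^m$. Set constraints are included in the $f_i$. In linear programming and $l_1$-minimization every coordinate can serve as a block. Put $w=(x;\lambda)$ and $\J(w)=(-A\tr\lambda;\,Ax-b)$. We assume that the solution set $\M^*$ of the variational inequality
\begin{equation}\label{VI}
f(x)-f(x^*)+(w-w^*)\tr\J(w^*)\ge0,\quad\forall w,
\end{equation}
is nonempty. Given a symmetric proximal matrix $G$ and a relaxation factor $\sigma$, the proximal point algorithm (PPA) computes $\wt w^k$ from
\begin{equation}\label{PPA}
f(x)-f(\wt x^k)+(w-\wt w^k)\tr\big[\J(\wt w^k)+G(\wt w^k-w^k)\big]\ge0,\quad\forall w,
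\end{equation}
and sets $w^{k+1}=w^k+\sigma(\wt w^k-w^k)$. Bai, Guo and Chang \cite{BGC} unified several customized choices of $G$, such as that of \cite{HYZ}, in the family
\begin{equation}\label{G0}
\left[\begin{array}{cc} rI+\frac{(\theta-1)^2-\rho}{s}A\tr A&(\theta-1)A\tr\\ (\theta-1)A&sI\end{array}\right],\qquad \theta\in\R,\quad\rho\le1,\quad rs>\|A\|^2.
\end{equation}
They proved convergence for all $\sigma\in(0,2)$ and tuned $\theta$ numerically. The primal and dual step sizes are $1/r$ and $1/s$.

As Remark \ref{shift} shows, changing $\theta$ in (\ref{G0}) is the same as changing $\lambda^0$. This leads to our question: \emph{what happens if different coordinates receive different values of $\theta$, and how much can be gained?} It turns out that $\theta_i$ acts as the time at which block $i$ is updated. For a matrix with short columns, the best timing multiplies the permitted value of $1/(rs)$ by $\pi^2/4$.

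Earlier results on the step size fall into two classes. When all blocks are updated in parallel, as in the linearized augmented Lagrangian method (ALM) and the Chambolle--Pock method \cite{CP}, the unrelaxed iteration converges for $\|A\|^2/(rs)<4/3$, and this is optimal \cite{HMY}. With other dual step lengths or extrapolation parameters, the known bounds do not exceed $2$ \cite{HMY,BUG,Upa}. Our method raises these two numbers to $\pi^2/3$ and $\pi^2/2$ in the limit of short columns.

When the blocks are updated in turn, the direct extension of ADMM can diverge \cite{CHYY}. Convergence can be restored by small steps \cite{CWY} or by extra multipliers \cite{CLL}. Two works are closest to ours. Bai, Li, Dai and Li \cite{BLDL} use a proximal matrix with one parameter for the first block and another for the rest. Xu \cite{Xu} mixes old and new blocks with weights found by semidefinite programming. Our sweep has Xu's mixing weights but treats the multiplier differently, which weakens his step size condition (Remark \ref{xu}). Methods that draw a new random block at each step, such as \cite{LM}, can take larger steps, but their guarantees are probabilistic. The method studied here is one fixed deterministic map.

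\section{Main Algorithm}

For a $p\times p$ matrix $K$, let $K\circ A\tr A$ be the matrix with blocks $K_{ij}A_i\tr A_j$. We write $\|x\|_Q^2=x\tr Qx$ for any symmetric $Q$. Take $r,s>0$, a vector $\theta\in\R^p$ and a symmetric matrix $\rho=(\rho_{ij})$, and replace (\ref{G0}) by
\begin{equation}\label{G}
G=\left[\begin{array}{cc} rI+\frac1s\big(B\tr B-\rho\circ A\tr A\big)&B\tr\\ B&sI\end{array}\right],\qquad
B=\big[(\theta_1-1)A_1,\dots,(\theta_p-1)A_p\big].
\end{equation}
Put $u^k=Ax^k-b$, $\wt u^k=A\wt x^k-b$ and $d^k=\wt x^k-x^k$. The $\lambda$-part of (\ref{PPA}) is
\begin{equation}\label{lam}
s(\wt\lambda^k-\lambda^k)+Bd^k=-\wt u^k,\quad\mbox{that is,}\quad
\wt\lambda^k=\lambda^k-\frac1s\Big[u^k+\sum_j\theta_jA_jd_j^k\Big].
\end{equation}
The $x$-part is $0\in\partial f(\wt x^k)+R^k$ with
$R^k=-A\tr\wt\lambda^k+rd^k-\frac1s(\rho\circ A\tr A)d^k-\frac1sB\tr\wt u^k$.
Eliminating $\wt\lambda^k$ gives\footnote{For $p=1$ the last coefficient is $(1-\rho)/s$. It is printed with the opposite sign in the $x$-subproblem of \cite{BGC}, which does not affect the case $\rho=1$ tested there.}
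\begin{equation}\label{Ri}
R_i^k=rd_i^k-A_i\tr\Big[\lambda^k-\frac{2-\theta_i}{s}u^k\Big]+\frac1s\sum_j(1+\theta_j-\theta_i-\rho_{ij})A_i\tr A_jd_j^k.
\end{equation}
We call the step a \emph{sweep} if the coefficients in the last sum vanish for $j\ge i$, so that the blocks can be found one after another by proximity operators. For $c\in\R$ define the symmetric matrices
\begin{equation}\label{K}
K_c(\theta)_{ij}=c-\theta_i+\theta_j\quad(i\le j),\qquad N_c=K_c(\theta)\circ A\tr A.
\end{equation}
Since $\rho$ is symmetric, the step is a sweep exactly when $\rho=K_1(\theta)$. We make this choice from now on. The coefficients with $j<i$ are then $2(\theta_j-\theta_i)$.

The resulting block-parameterized PPA is the case $\eta=0$ below. The extra parameter $\eta$ allows the penalty to differ from the dual step size.

\begin{algorithm}\label{alg}
\rm [BP-PPA for problem (\ref{prob})]
\vskip1mm\hrule\vskip1.5mm
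\noindent 1\quad Choose $\theta\in\R^p$, $r,s,\sigma>0$, $\eta\in\R$ and $w^0$.\\
2\quad {\tt for} $k=0,1,\dots$ {\tt do}\\
3\qquad {\tt for} $i=1,\dots,p$ {\tt do}\\
4\qquad\quad $y_i=\lambda^k-\frac1s\big[(2+\eta-\theta_i)u^k+2\sum_{j<i}(\theta_j-\theta_i)A_jd_j^k\big]$,\\
5\qquad\quad $\wt x_i^k=\arg\min_{x_i}\big\{f_i(x_i)+\frac r2\|x_i-x_i^k-\frac1rA_i\tr y_i\|^2\big\}$.\\
6\qquad $\wt\lambda^k=\lambda^k-\frac1s\big[u^k+\sum_j\theta_jA_jd_j^k\big]$.\\
7\qquad $w^{k+1}=w^k+\sigma(\wt w^k-w^k)$.
\vskip1.5mm\hrule
\end{algorithm}

\begin{remark}\label{shift}
\rm Replace every $\theta_i$ by $\theta_i+a$, and $\lambda^k$ by $\lambda^k-au^k/s$. Then (\ref{Ri}) and the $y_i$ are unchanged, while $\wt\lambda^k$ becomes $\wt\lambda^k-a\wt u^k/s$. Step 7 is affine, so the substitution carries over to the next iteration. Hence, up to the choice of $\lambda^0$, only the differences $\theta_i-\theta_j$ matter. In particular, the eleven runs in \cite[Table 1]{BGC} have the primal iterates of the single method $\theta=1$ started from $\lambda^0=(1-\theta)b/s$. Equivalences of this kind appear in \cite{ST,Ma}.
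\end{remark}

\begin{remark}
\rm Steps 4 and 6 need only the running sums $\sum_jA_jd_j^k$ and $\sum_j\theta_jA_jd_j^k$. So an iteration multiplies once by each $A_i$ and once by each $A_i\tr$. Consecutive blocks with the same $\theta_i$ share $y_i$ and can be updated in parallel. With $q$ such groups the additional work is $O(qm)$. When $q=1$ we recover the following methods.
\begin{itemize}
\item For $\eta=0$, the algorithm of \cite{BGC} with $\rho=1$.
\item For $\theta_i=\sigma=1$, the linearized ALM with penalty $(1+\eta)/s$ and dual step size $1/s$.
\end{itemize}
\end{remark}

\section{Convergence Analysis}

Let $\sigma\in(0,2]$, and set
\begin{equation}\label{c}
\nu=1-\frac\sigma2,\qquad \omega=\nu(\nu+\eta),\qquad c=1+\eta-\omega=\frac{\sigma(4-\sigma+2\eta)}4.
\end{equation}
Define the symmetric matrices $Q$ and $H$ by
\[
Q=rI-\frac1sN_c,\qquad \|w\|_H^2=\|x\|_Q^2+\frac\omega s\|Ax\|^2+\frac1s\|s\lambda+Bx\|^2.
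\]
We begin with a one-step estimate. As in \cite{HMY}, the feasibility error is used to compensate for an indefinite proximal matrix.

\begin{lemma}\label{step}
Let $x^*$ solve (\ref{prob}), let $w=(x^*;\lambda)$ with any $\lambda\in\R^m$, and put $\bar u^k=(u^k+u^{k+1})/2$. Then
\[
2\sigma\big[f(\wt x^k)-f(x^*)-\lambda\tr\wt u^k\big]\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-2\sigma\nu\|d^k\|_Q^2-\frac{2\sigma(\nu+\eta)}s\|\bar u^k\|^2.
\]
\end{lemma}
\noindent{\bf Proof } The parameter $\eta$ adds $\frac\eta sA\tr u^k=\frac\eta sA\tr(\wt u^k-Ad^k)$ to $R^k$. With $G'=G-\frac\eta s\mathrm{Diag}(A\tr A,0)$, steps 3--6 therefore say that
\begin{equation}\label{PPA2}
f(x)-f(\wt x^k)+(w-\wt w^k)\tr\big[\J(\wt w^k)+G'(\wt w^k-w^k)\big]+\frac\eta s(Ax-A\wt x^k)\tr\wt u^k\ge0,\quad\forall w.
\end{equation}
For $w=(x^*;\lambda)$ we have $(w-\wt w^k)\tr\J(\wt w^k)=\lambda\tr\wt u^k$, and the last term equals $-\frac\eta s\|\wt u^k\|^2$. Step 7 gives
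\[
2\sigma(w-\wt w^k)\tr G'(\wt w^k-w^k)=\|w^k-w\|_{G'}^2-\|w^{k+1}-w\|_{G'}^2-2\sigma\nu\|\wt w^k-w^k\|_{G'}^2.
\]
Since $N_{1+\eta}=N_c+\omega A\tr A$, we have $H=G'+\frac{2\omega}s\mathrm{Diag}(A\tr A,0)$. Together with (\ref{lam}) this yields
\[
\|\wt w^k-w^k\|_{G'}^2=\|d^k\|_Q^2-\frac\omega s\|Ad^k\|^2+\frac1s\|\wt u^k\|^2.
\]
Hence the left-hand side in the lemma is at most
\[
\|w^k-w\|_{G'}^2-\|w^{k+1}-w\|_{G'}^2-2\sigma\nu\|d^k\|_Q^2+\frac{2\sigma\nu\omega}s\|Ad^k\|^2-\frac{2\sigma(\nu+\eta)}s\|\wt u^k\|^2.
\]
From $\wt u^k=\bar u^k+\nu Ad^k$ and $u^{k+1}-u^k=\sigma Ad^k$ we obtain
\[
\|\wt u^k\|^2=\|\bar u^k\|^2+\nu^2\|Ad^k\|^2+\frac\nu\sigma\big(\|u^{k+1}\|^2-\|u^k\|^2\big).
\]
After substitution the terms in $\|Ad^k\|^2$ cancel. Since $u^k=A(x^k-x^*)$, the terms in $\|u^k\|^2$ and $\|u^{k+1}\|^2$ turn $G'$ into $H$. $\ \blacksquare$

\begin{theorem}\label{conv}
Let $\sigma\in(0,2]$, $\eta\ge-\nu$ and $rs>\lambda_{\max}(N_c)$.
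\begin{itemize}
\item If $\sigma<2$ and $\eta>-\nu$, then $\{w^k\}$ converges to a point of $\M^*$.
\item For every solution $x^*$ and every $\xi>0$, the average $\mathbf x_t=\frac1{t+1}\sum_{k=0}^t\wt x^k$ satisfies
\[
f(\mathbf x_t)-f(x^*)+\xi\|A\mathbf x_t-b\|\le\frac1{2\sigma(t+1)}\max_{\|\lambda\|\le\xi}\|w^0-(x^*;\lambda)\|_H^2.
\]
\end{itemize}
\end{theorem}
\noindent{\bf Proof } We have $Q\succ0$ and $\omega\ge0$, so $H\succ0$. For $w\in\M^*$ the left-hand side in Lemma \ref{step} is nonnegative. Under the assumptions of the first item, $\|w^k-w\|_H$ is therefore nonincreasing, $d^k\to0$ and $\bar u^k\to0$. It follows that $\wt u^k\to0$, and $\wt w^k-w^k\to0$ by (\ref{lam}). By (\ref{PPA2}) and the closedness of $f$, any cluster point $w^\infty$ of the bounded sequence $\{w^k\}$ lies in $\M^*$. Since $\|w^k-w^\infty\|_H$ is nonincreasing, it tends to zero.

For the second item, sum Lemma \ref{step} over $k\le t$, use the convexity of $f$, and maximize over $\|\lambda\|\le\xi$. $\ \blacksquare$

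\begin{remark}\label{xu}
\rm For $\sigma=1$ and equal $\theta_i$, the condition reads $rs>\frac{3+2\eta}4\|A\|^2$ with $\eta>-\frac12$, which is the optimal bound of \cite{HMY}. For problem (\ref{prob}) with dual step size $1/s$, Xu's result \cite[Theorem 3.6]{Xu} requires at least $rsI\succeq\Xi\circ A\tr A$. Here $\Xi$ is symmetric with $\Xi_{ij}=1-h_j+h_ih_j$ for $i\le j$, and $h$ is a free vector. Expanding shows that
\[
\Xi=K_{3/4}(-h/2)+(h-\tfrac12\mathbf 1)(h-\tfrac12\mathbf 1)\tr.
\]
Thus Theorem \ref{conv} with $(\sigma,\eta)=(1,0)$ removes a positive semidefinite term from his condition, for every $A$ and every $h$.
\end{remark}

The region in (\ref{G0}) is valid for all $\sigma\in(0,2)$ at once. In that sense our condition is exact for each matrix and each $\theta$. Define
\[
\kappa(\theta)=\lambda_{\max}\big(K_1(\theta)\circ A\tr A\big).
\]

\begin{theorem}\label{exact}
Fix $A$ and $\theta$, and let $\eta=0$. If $rs>\kappa(\theta)$, Algorithm \ref{alg} converges for every problem (\ref{prob}) and every $\sigma\in(0,2)$. If $rs<\kappa(\theta)$, there is a problem (\ref{prob}) with this $A$ and a starting point for which $\{w^k\}$ is unbounded whenever $\sigma$ is close enough to $2$.
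\end{theorem}
\noindent{\bf Proof } For $\eta=0$ we have $c\le1$ and so $N_c\preceq N_1$. This gives the first claim.

For the second, put $M=rI-N_1/s$ and choose $z$ with $z\tr Mz<0$. Compress $M$ to the span of the unit vectors $z_i/\|z_i\|$ with $z_i\ne0$, each placed in its own block. The compression is not positive semidefinite, so it has a negative principal minor. Let $\mathcal I$ be the index set of this minor, and let $U$ have the corresponding unit vectors as columns, so that $\det(U\tr MU)<0$.

Take $b=0$. Let $f_i$ be the indicator function of $\R z_i$ for $i\in\mathcal I$, and of $\{0\}$ otherwise. Then $0\in\M^*$ and $\J$ is linear. On the range of $P=\mathrm{Diag}(U,I_m)$, the step (\ref{PPA}) is the linear map
\[
T=(\widehat G+\widehat\J)^{-1}\widehat G,\qquad \widehat G=P\tr GP,\quad\widehat\J=P\tr\J P.
\]
Take Schur complements of the block $sI_m$. For $\widehat G$ the complement is $U\tr MU$. For $\widehat G+\widehat\J$ it is, by (\ref{Ri}), lower triangular with diagonal entries $r$. Hence $\det T=r^{-|\mathcal I|}\det(U\tr MU)<0$, and $T$ has a real eigenvalue $-a<0$. The relaxed map has the eigenvalue $1-\sigma(1+a)$, which is less than $-1$ for $\sigma>2/(1+a)$. Start from an eigenvector. $\ \blacksquare$

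\section{Optimal Parameters}

Since $K_c(c\theta)=cK_1(\theta)$, the parameter vector $c\theta$ turns the condition of Theorem \ref{conv} into $rs>c\,\kappa(\theta)$. So for all $(\sigma,\eta)$ the task is the same, namely to minimize $\kappa(\theta)$. A scalar $\theta$ gives $\kappa=\|A\|^2$. We write $K=K_1(\theta)$.

Let $\epsilon_l\in\R^p$ have its first $l$ entries equal to $1$ and the others equal to $-1$. Put $\delta_l=\theta_l-\theta_{l+1}$ for $l<p$ and $\delta_p=2-\theta_1+\theta_p$. Then $\sum_l\delta_l=2$, and comparing entries gives $K=\frac12\sum_l\delta_l\epsilon_l\epsilon_l\tr$. Consequently, for real or complex $x$,
\begin{equation}\label{rep}
\bar x\tr(K\circ A\tr A)x=\frac12\sum_{l=1}^p\delta_l\|Y_l\|^2,\qquad Y_l=\sum_{j\le l}A_jx_j-\sum_{j>l}A_jx_j.
\end{equation}
Call $\theta$ \emph{admissible} if $\theta_1\ge\dots\ge\theta_p\ge\theta_1-2$, that is, if all $\delta_l\ge0$. The next lemma shows that these are exactly the parameters that never do worse than a scalar one.

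\begin{lemma}\label{adm}
(a) The inequality $\kappa(\theta)\le\|A\|^2$ holds for every $A$ with $p$ blocks if and only if $\theta$ is admissible.

(b) Let $\theta^{(q)}_l=1+(q+1-2l)/q$ for $l=1,\dots,q$, and let $K^{(q)}=K_1(\theta^{(q)})$. The eigenvalues of $K^{(q)}$ are
\[
\Big(q\sin^2\frac{(2j-1)\pi}{2q}\Big)^{-1},\qquad j=1,\dots,q,
\]
and every function of $K^{(q)}$ has a constant diagonal.
\end{lemma}
\noindent{\bf Proof } (a) Since $\|Y_l\|\le\|A\|\|x\|$, sufficiency follows from (\ref{rep}). The $\epsilon_l$ form a basis, so $K$ has a negative eigenvalue if some $\delta_l<0$. In that case take $A=I-\frac1p\mathbf{11}\tr$ with scalar blocks. Then $\|A\|=1$ and $K\circ A\tr A=I-K/p$, so $\kappa(\theta)>1$.

(b) Let $Sz=(z_2,\dots,z_q,-z_1)\tr$. The matrix $S$ is orthogonal, $S^q=-I$, and its eigenvalues are $e^{\mathrm i\pi(2j-1)/q}$. The matrix with columns $\epsilon_l$ is $E=I+S+\dots+S^{q-1}=2(I-S)^{-1}$. All $\delta_l$ equal $2/q$, so $K^{(q)}=EE\tr/q$, which gives the eigenvalues. A function of $K^{(q)}$ commutes with $S$ and therefore has a constant diagonal. $\ \blacksquare$

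\medskip
We use two known results. In both, the $X_i$ are independent random positive semidefinite $d\times d$ matrices, and $\mu=\|\sum_i\E X_i\|$.
\begin{itemize}
\item Marcus, Spielman and Srivastava \cite[Theorem 1.4]{MSS}: if $X_i=v_iv_i\tr$, where $v_i$ has finite support and $\E\|v_i\|^2\le L^2$, then $\|\sum_iX_i\|\le(\sqrt\mu+L)^2$ with positive probability. Their statement assumes $\sum_i\E X_i=I$. The present form follows by appending deterministic vectors of norm at most $L$ and scaling.
\item Tropp \cite[Theorem 1.1]{Tropp}: if $\|X_i\|\le L^2$, then for $y\ge1$,
\[
\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge y^2\mu\Big\}\le d\exp\Big(-\frac\mu{L^2}(2y^2\log y-y^2+1)\Big).
\]
\end{itemize}
A \emph{$q$-grouping} assigns to each block $i$ a label $g(i)\in\{1,\dots,q\}$, orders the blocks by increasing label, and sets $\theta_i=\theta^{(q)}_{g(i)}$. The resulting $\theta$ is admissible. Our main result is the following.

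\begin{theorem}\label{main}
Let $A$ be arbitrary, $L=\max_i\|A_i\|$ and $\ell_q=\|A\|\big/\big(q\sin\frac\pi{2q}\big)$.
\begin{itemize}
\item[(a)] For every order of the blocks and every admissible $\theta$, we have $\sqrt{\kappa(\theta)}\ge\frac2\pi\|A\|$.
\item[(b)] If the blocks are single columns, then for each $q$ some $q$-grouping has $\sqrt{\kappa(\theta)}\le\ell_q+L$. The minimum $\kappa^*$ of $\kappa(\theta)$ over all orders and all admissible $\theta$ satisfies
\[
\frac2\pi\|A\|\le\sqrt{\kappa^*}\le\frac2\pi\|A\|+L.
\]
\item[(c)] For blocks of any size and $\varepsilon\in(0,1)$, independent uniform labels give $\sqrt{\kappa(\theta)}<\ell_q+L\sqrt{\log(mq/\varepsilon)}$ with probability at least $1-\varepsilon$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof } (a) Choose unit vectors $e,v$ with $A\tr e=\|A\|v$. Put $t_0=0$ and $t_j=\sum_{i\le j}\|v_i\|^2$, so that $t_p=1$. Let $\zeta_j$ be the mean value of $e^{\mathrm i\pi t}$ on $[t_{j-1},t_j]$, with $\zeta_j=0$ if $v_j=0$, and take $x_j=\zeta_jv_j$. Then $\|x\|\le1$. For every $l$,
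\[
\|Y_l\|\ge|e\tr Y_l|=\|A\|\,\Big|\int_0^{t_l}e^{\mathrm i\pi t}dt-\int_{t_l}^1e^{\mathrm i\pi t}dt\Big|=\|A\|\,\Big|\frac{2e^{\mathrm i\pi t_l}}{\mathrm i\pi}\Big|=\frac2\pi\|A\|.
\]
The weights $\delta_l/2$ in (\ref{rep}) are nonnegative and sum to one, so (a) follows.

(b) We adapt the lifting used for Weaver's conjecture in \cite{MSS}, with correlated vectors in place of orthogonal ones. Let $\phi_1,\dots,\phi_q$ be the columns of $(K^{(q)})^{1/2}$. They are unit vectors, and a $q$-grouping has $K_{ij}=\phi_{g(i)}\tr\phi_{g(j)}$. Hence
\begin{equation}\label{Phi}
K\circ A\tr A=\Phi\tr\Phi,\qquad\Phi=\big[A_1\otimes\phi_{g(1)},\dots,A_p\otimes\phi_{g(p)}\big].
\end{equation}
Thus $\kappa(\theta)=\|\sum_iX_i\|$ with $X_i=A_iA_i\tr\otimes\phi_{g(i)}\phi_{g(i)}\tr$. For independent uniform labels,
\[
\sum_i\E X_i=AA\tr\otimes\frac1qK^{(q)},
\]
whose norm is $\mu=\ell_q^2$ by Lemma \ref{adm}(b). For single columns $X_i$ has rank at most one and trace at most $L^2$, so \cite{MSS} gives the first claim. The minimum $\kappa^*$ exists because admissible vectors form a compact set modulo shifts. Letting $q\to\infty$ and using (a) proves the second claim.

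(c) We have $\|X_i\|\le L^2$ and $d=mq$. Since $y\log y\ge y-1$, we have $2y^2\log y-y^2+1\ge(y-1)^2$. Apply Tropp's inequality with $y=1+L\sqrt{\log(mq/\varepsilon)}/\ell_q$. $\ \blacksquare$

\medskip
For $q=2,3,4,8$ the ratio $\ell_q^2/\|A\|^2$ is about $0.5,\ 0.444,\ 0.427,\ 0.411$, and its limit is $4/\pi^2\approx0.405$. A few groups thus give almost the whole gain. Two groups can never go below $1/2$. Indeed, if their column submatrices are $A'$ and $A''$, then $\kappa(\theta)\ge\max(\|A'\|^2,\|A''\|^2)\ge\|A\|^2/2$.

\begin{corollary}\label{steps}
Let the blocks be single columns, $\sigma\in(0,2)$, $\eta>-\nu$, and let $c$ be given by (\ref{c}). There are an order and parameters for which Algorithm \ref{alg} converges on every problem (\ref{prob}) with matrix $A$ whenever
\[
rs>c\Big(\frac2\pi\|A\|+L\Big)^2.
\]
As $L/\|A\|\to0$, the resulting bound on $\|A\|^2/(rs)$ tends to $\pi^2/(4c)$. For $\sigma=1$ this limit is $\pi^2/3$ at $\eta=0$, and it approaches $\pi^2/2$ as $\eta\downarrow-\frac12$.
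\end{corollary}
\noindent{\bf Proof } Apply Theorem \ref{conv} to $c\theta$, where $\theta$ attains $\kappa^*$. $\ \blacksquare$

\begin{remark}
\rm Theorem \ref{main}(b) is as strong as the Kadison--Singer theorem. Given an admissible $\theta$, split the indices according to whether $\theta_i>\theta_1-1$. If $x$ is supported on one part, then $Y_l=\pm Ax$ for a set of $l$ whose $\delta_l$ sum to at least $1$. By (\ref{rep}), both column submatrices have squared norm at most $2\kappa(\theta)$. For $\|A\|=1$ and small $L$ this is close to $8/\pi^2<1$, which is the real form of Weaver's conjecture $KS_2$ \cite{Wea}.
\end{remark}

The lower bound in Theorem \ref{main}(a) concerns admissible $\theta$. In the worst case over $A$, no other proximal matrix improves the constant.

\begin{proposition}\label{worst}
Let $A=(1,\dots,1)\in\R^{1\times p}$. Let $G$ be any symmetric matrix with last diagonal entry $s>0$ for which (\ref{PPA}) is a sweep with parameter $r$. If the relaxed PPA converges for all problems (\ref{prob}) and all $\sigma\in(0,2)$, then
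\[
rs\ge\frac1{p\sin^2(\pi/2p)}>\frac4{\pi^2}\|A\|^2.
\]
Conversely, $\kappa(\theta^{(p)})\le L^2/(p\sin^2(\pi/2p))$ for every matrix with $p$ blocks.
\end{proposition}
\noindent{\bf Proof } For this $A$, every symmetric $G$ has the form (\ref{G}) for some $\theta\in\R^p$ and some $\rho$, and being a sweep forces $\rho=K_1(\theta)$. Theorem \ref{exact} gives $rs\ge\lambda_{\max}(K)$. Take $S$ and $E$ from the proof of Lemma \ref{adm} with $q=p$. The vector $z_j=e^{\mathrm i\pi j/p}$ is an eigenvector of $S$, so $E\tr z=2z/(1-e^{-\mathrm i\pi/p})$. Thus $|\epsilon_l\tr z|=1/\sin(\pi/2p)$ for all $l$. Whatever the signs of the $\delta_l$, it follows that $\bar z\tr Kz=1/\sin^2(\pi/2p)$, while $\|z\|^2=p$.

The converse follows from $x\tr(K\circ A\tr A)x\le\lambda_{\max}(K)\sum_i\|A_ix_i\|^2$ and Lemma \ref{adm}(b). $\ \blacksquare$

\medskip
The larger steps also improve the constant in the ergodic rate.

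\begin{corollary}
Let $\sigma=2$, $\eta=0$, $\lambda^0=0$, $\xi>0$ and $\|x^0-x^*\|\le D$. Draw the labels once as in Theorem \ref{main}(c). Put $\ell=\ell_q+L\sqrt{\log(mq/\varepsilon)}$, $r=\ell\xi/D$ and $s=\ell D/\xi$. With probability at least $1-2\varepsilon$, for all $t\ge0$,
\[
f(\mathbf x_t)-f(x^*)+\xi\|A\mathbf x_t-b\|\le\frac{\xi D}{2(t+1)}\Big(\ell+\frac L{\sqrt{3\varepsilon}}\Big).
\]
\end{corollary}
\noindent{\bf Proof } Here $c=1$ and $H=G$, and $rs=\ell^2>\kappa(\theta)$ with probability at least $1-\varepsilon$. Let $z=x^0-x^*$, and form $Y_1,\dots,Y_q$ from $z$ as in (\ref{rep}), treating each group as one block. Then $z\tr N_1z=\frac1q\sum_{l\le q}\|Y_l\|^2$ and $Bz=\frac1q\sum_{l<q}Y_l$, so $\|Bz\|^2\le z\tr N_1z$. For $\|\lambda\|\le\xi$ this gives
\[
\|(z;-\lambda)\|_G^2\le rD^2+s\xi^2+2\xi\|Bz\|=2\xi(\ell D+\|Bz\|).
\]
The numbers $\theta_i-1$ are independent and centered, with variance at most $1/3$. Hence $\E\|Bz\|^2\le L^2D^2/3$. Markov's inequality and Theorem \ref{conv} finish the proof. $\ \blacksquare$

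\medskip
For the scalar choice $\theta=1$ the same computation gives $\xi D\|A\|/(2(t+1))$ in the limit $rs\downarrow\|A\|^2$. So when $q$ is large and $L\sqrt{\log(mq)}\ll\|A\|$, the constant $1/2$ is replaced by nearly $1/\pi$.

\section{Application to Sparse Signal Recovery}

In this section we consider the test problem of \cite{BGC}, which is $\min\{\|x\|_1\mid Ax=b\}$ with a Gaussian matrix $A$. Its columns are not short, and a sharper bound than Theorem \ref{main} is available. We report no numerical runs; the figures below are evaluations of asymptotic formulas.

We use \cite[Corollary 2.2 and Lemma 2.4]{BBvH}, the latter being Lehner's formula. Let $X=\sum_\alpha g_\alpha X_\alpha$, with independent standard Gaussian $g_\alpha$ and symmetric $d\times d$ matrices $X_\alpha$. Let $v^2$ be the norm of the covariance matrix of the entries of $X$. For any $Z\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
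\begin{equation}\label{free}
\|X\|\le\lambda_{\max}\Big(Z^{-1}+\sum_\alpha X_\alpha ZX_\alpha\Big)+C_0\big(v^{1/2}\|\E X^2\|^{1/4}(\log d)^{3/4}+vt\big),
\end{equation}
where $C_0$ is a universal constant.

\begin{proposition}
Let $A\in\R^{m\times n}$ have independent $\mathcal N(0,1/n)$ entries, with $m/n\to\gamma\in(0,\infty)$. Take the columns as blocks, in their given order. Then almost surely
\[
\limsup_{n\to\infty}\kappa(\theta^{(n)})\le\inf_{0<\tau<\pi/2}\Big(\frac1{\tau^2}+\gamma\frac{\tan\tau}\tau\Big).
\]
The same bound holds if the rows of $A$ are normalized.
\end{proposition}
\noindent{\bf Proof } Take $\Phi$ from (\ref{Phi}) with $q=n$ and $g(i)=i$. Let $X=\left[\begin{smallmatrix}0&\Phi\tr\\ \Phi&0\end{smallmatrix}\right]$, so that $\|X\|^2=\kappa(\theta^{(n)})$. Its coefficient matrices, one for each entry of $A$, are mutually orthogonal with squared Frobenius norm $2/n$. Hence $v^2=2/n$. Put $C=K^{(n)}/n$. Then $\E X^2=\mathrm{Diag}(\frac mnI,\,I\otimes C)$ is bounded, and the error term in (\ref{free}) tends to zero for $t=\sqrt{2\log n}$.

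Fix $\tau\in(0,\pi/2)$. For large $n$ we have $\tau^2C\prec I$ by Lemma \ref{adm}(b). Set
\[
W=(I-\tau^2C)^{-1},\qquad\Lambda^2=\frac1{\tau^2}+\frac mn\,\mathrm{tr}(CW),\qquad Z=\mathrm{Diag}\big(\tau^2\Lambda I,\ \Lambda^{-1}I\otimes W\big).
\]
The constant diagonal in Lemma \ref{adm}(b) gives $\phi_i\tr W\phi_i=\mathrm{tr}(CW)$ for every $i$. Therefore
\[
\sum_\alpha X_\alpha ZX_\alpha=\mathrm{Diag}\Big(\frac m{n\Lambda}\mathrm{tr}(CW)I,\ \tau^2\Lambda\,I\otimes C\Big),\qquad Z^{-1}+\sum_\alpha X_\alpha ZX_\alpha=\Lambda I.
\]
Pair $j$ with $n+1-j$, and use $n\sin\frac{(2j-1)\pi}{2n}\ge2j-1$ for $2j-1\le n$. Dominated convergence then yields
\[
\mathrm{tr}(CW)=\sum_{j=1}^n\frac1{n^2\sin^2\frac{(2j-1)\pi}{2n}-\tau^2}\longrightarrow\sum_{j\ge1}\frac2{(j-\frac12)^2\pi^2-\tau^2}=\frac{\tan\tau}\tau.
\]
The claim follows from (\ref{free}) and the Borel--Cantelli lemma, applied to each rational $\tau$. Normalizing the rows multiplies $\Phi$ on the left by a diagonal matrix whose norm tends to $1$ almost surely. $\ \blacksquare$

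\medskip
Table 1 evaluates the bound at $\tau=1.2$ and $\tau=1.25$ for the two aspect ratios tested in \cite{BGC}. The middle columns are the standard limits $(1+\sqrt\gamma)^2$ and $(\sqrt{1/2}+\sqrt\gamma)^2$ for Gaussian matrices. In the limit, the permitted product of the step sizes grows by a factor of at least $1.79$ and $1.92$, respectively, over that of a scalar $\theta$.

\begin{center}
\begin{tabular}{cccc}
\hline
$\gamma$ & scalar $\theta$ & two equal groups & $\theta^{(n)}$\\
\hline
$0.30$ & $2.395$ & $1.575$ & $\le1.338$\\
$0.15$ & $1.925$ & $1.198$ & $\le1.002$\\
\hline
\end{tabular}
\vskip2mm
Table 1: Limiting threshold $\kappa(\theta)$ for the product $rs$.
\end{center}

\end{document}
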